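# Read-Four Formulas are as Hard to Learn as General Formulas for Every Non-Basic Gate Basis, but Read-Twice Formulas Can Be Easy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Call a finite basis of boolean gates *basic* if its gates are all disjunctive, all conjunctive or all linear. Dalmau's dichotomy states that formulas over a basic basis are polynomially learnable, while formulas over any other basis are not predictable with membership queries under cryptographic assumptions. We study how few occurrences of each variable this requires when, as in his setting, no constants or negations are supplied for free. We prove that four are always enough: over every non-basic basis, whatever its arity, read-four formulas are as hard to predict with membership queries as arbitrary boolean formulas. For monotone bases three are enough. We then prove that two are not always enough: there is a non-basic gate whose read-twice formulas are exactly learnable in polynomial time from non-adaptive membership queries. Under the same assumptions, it follows that the learnability of read-twice formulas is not determined by the clone of the basis. The read-thrice case remains open for general bases.

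## 1 Introduction

The difficulty of learning a formula with queries is sensitive to how often its variables occur. Read-once formulas over any finite basis are polynomially learnable from membership and equivalence queries [2]. Over $\{\mathrm{AND},\mathrm{OR},\mathrm{NOT}\}$, read-thrice formulas are already cryptographically hard [1]. Dalmau [3] classified all finite bases when occurrences are unrestricted. His reductions simulate constants by one or two variables that are read an unbounded number of times.

In this paper we ask how far his theorem extends toward the read-once case. Let $\mathrm{FOR}(F)$ be the class of formulas with gates in $F$ and variables at the leaves. Constants and negations are available only through the gates of $F$. Let $\mathrm{FOR}_k(F)$ consist of the formulas in which every variable occurs at most $k$ times. We show the following.

(a) For every non-basic $F$, the class $\mathrm{FOR}_4(F)$ is as hard to predict with membership queries as general formulas. If $F$ is also monotone, so is $\mathrm{FOR}_3(F)$.

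(b) There is a non-basic gate $\varphi$ for which $\mathrm{FOR}_2(\{\varphi\})$ is exactly learnable in polynomial time from non-adaptive membership queries.

Under the assumptions of [3], the least $k$ for which the dichotomy holds for read-$k$ formulas over every basis is therefore 3 or 4. We do not determine which. Moreover, $\varphi$ generates the same clone as a basis whose read-twice formulas are hard. So the dependence of learnability on expressive power alone, a notable feature of [3], fails at two reads.

A bound independent of the basis is not automatic. A gate with $m$ inputs may behave as AND only after $m-2$ of them are fixed, so a test that one variable has the right value can introduce many more variables to be tested. Instead of testing these variables, we test the unary function that they induce, at a cost independent of $m$. For (b) we construct, by a probabilistic argument, a gate of very large constant arity whose inputs the learner can selectively disconnect.

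We close with the nearest earlier work. Replacing a variable by copies and checking that they agree is the method behind the read-thrice result of Angluin and Kharitonov [1]. Our treatment of negated variables and of self-dual bases follows [3]. Ten Cate [8] observed that the proof in [3] gives hardness for circuits and supplied the missing step for formulas, without a bound on occurrences. For read-twice formulas, polynomial-time learning is known for DNF [6], whereas (b) has no depth restriction. Our random gate is in the spirit of tamper-detection codes [4].

## 2 Learning Preliminaries

We use exact learning with membership queries, and PAC-prediction with membership queries as defined in [1]. Let $\mathcal B=\{\mathrm{AND},\mathrm{OR},\mathrm{NOT}\}$.

**Definition 1** ([1, 3]). A *pwm-reduction* from $\mathcal C$ to $\mathcal C'$ assigns to every concept $c\in\mathcal C$, of size at most $s$ on $n$ variables, a concept $c'\in\mathcal C'$ of polynomial size. It also provides two polynomial-time procedures, which know $n$ and $s$ but not $c$:

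1. The first maps an example $x$ to an example $x'$ with $c'(x')=c(x)$.
2. The second evaluates $c'$ at any given point, using one membership query to $c$.

We then write $\mathcal C\le_{pwm}\mathcal C'$.

By *the cryptographic assumption* we mean that at least one of the following problems is intractable: testing quadratic residuosity modulo a composite, inverting RSA, and factoring Blum integers.

**Lemma 1** ([1, 3]). *The relation $\le_{pwm}$ is transitive. If $\mathrm{FOR}(\mathcal B)\le_{pwm}\mathcal C$, then under the cryptographic assumption $\mathcal C$ is not polynomially predictable with membership queries.*

## 3 Contexts and Restrictions

A function is *disjunctive*, *conjunctive* or *linear* if it is, respectively, an OR, an AND or an XOR of variables and constants. The *clone* $\langle F\rangle$ is the set of functions computed by $\mathrm{FOR}(F)$.

A *context* is a formula in which one leaf is a hole $\square$. Under an assignment it computes a unary function of the hole. It is *open* if this function is a bijection and *closed* if it is constant. If several contexts are nested, the result is open exactly when all of them are.

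The following fact is standard.

**Lemma 2.** *Let $F$ be non-basic. There are read-once formulas $A(x,y,w)$ and $O(x,y,w)$ over $F$, where $w$ denotes a tuple of variables, that compute AND and OR of $x,y$ for suitable values of $w$. If $F$ is not monotone, there is also such a formula $N(x,y,w)$ for NAND.*

**Proof.** Suppose that $F$ is monotone. A non-disjunctive gate has a minimal true point with at least two ones. Freeing two of those coordinates gives AND. Dually, a non-conjunctive gate gives OR.

Otherwise some gate restricts to NOT. The polynomial over $\mathrm{GF}(2)$ of a non-linear gate has a monomial containing two variables $x,y$. Fix the other variables so that the coefficient of $xy$ is 1. The restriction is AND up to negations of its inputs and output, and these can be adjusted with NOT. ∎

We also need a hard family whose shape does not depend on the target.

**Lemma 3.** *Given $n$ and $s$, one can construct in polynomial time a formula $U(\xi,k)$ over $\{\mathrm{AND},\mathrm{OR}\}$ with the following properties. Each variable of $\xi$ occurs three times and each variable of $k=(k_1,\dots,k_r)$ occurs once. For suitable bit strings $k(\Phi)$, the map $\Phi\mapsto U(\cdot,k(\Phi))$ is a pwm-reduction from $\mathrm{FOR}(\mathcal B)$.*

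**Proof.** By Spira's theorem [7], a formula of size $s$ has an equivalent formula of depth $O(\log s)$. Push negations to the leaves and pad it to a complete alternating AND/OR tree whose depth depends only on $s$. Replace each leaf by
$$\bigvee_{i\le n}\big((k_i'\wedge x_i)\vee(k_i''\wedge y_i)\big),$$
with new variables $k_i',k_i''$ for each leaf. These make up $k$ and select the literal, with $y_i$ standing for $\neg x_i$.

Now give each occurrence of $x_i$ and $y_i$ its own variable. Let $X_i,Y_i$ be the sets of these copies and $U_0$ the resulting formula. Put
$$U=\Big(U_0\vee\bigvee_i\big(\textstyle\bigvee X_i\wedge\bigvee Y_i\big)\Big)\wedge\displaystyle\bigwedge_i\big(\textstyle\bigwedge X_i\vee\bigwedge Y_i\big).$$
If for some $i$ neither $X_i$ nor $Y_i$ is all ones, then $U=0$. Otherwise, if for some $i$ both contain a one, then $U=1$. In the remaining case the copies consistently encode an assignment $x$, and $U=\Phi(x)$. ∎

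## 4 The Dichotomy Theorem for Four Reads

**Theorem 1.** *Let $F$ be a finite basis. If $F$ is basic, then $\mathrm{FOR}_4(F)$ is polynomially learnable from membership queries alone and from equivalence queries alone. Otherwise $\mathrm{FOR}(\mathcal B)\le_{pwm}\mathrm{FOR}_4(F)$, so under the cryptographic assumption $\mathrm{FOR}_4(F)$ is not polynomially predictable with membership queries. If $F$ is monotone, 4 can be replaced by 3.*

**Proof of Theorem 1**

The basic case is contained in [3], so let $F$ be non-basic. Every variable introduced below has an *intended value*. A tuple $w$ in a copy of $A$, $O$ or $N$ is intended to have the values given by Lemma 2.

For each bit $k_j$ take variables $p_j,q_j$, intended to be 0 and 1. If $F$ is monotone, put $S_j^0=p_j$ and $S_j^1=q_j$. Otherwise take a new tuple $w_j$ and put
$$S_j^0=N(q_j,q_j,w_j),\qquad S_j^1=N(p_j,p_j,w_j).$$
Bit $j$ is *exposed* under an assignment if $S_j^0\ne S_j^1$. This implies $p_j\neq q_j$.

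Obtain $\Pi_k$ from $U$ by replacing each gate by $A$ or $O$, with a new tuple $w$, and each $k_j$ by $S_j^{k_j}$. Call all these new variables *helpers*.

We next form a list $E$ of equations, all true under the intended values.

- If some gate $f\in F$ is not self-dual, choose $a$ with $f(a)=f(\neg a)$. Add the equation $f(v_1,\dots,v_t)=v_0$, where the $v_i$ are new helpers with intended values $a$ and $f(a)$.
- For each helper $v$, add $v=d_v$, where $d_v$ is new.
- Join the variables $d_v$ intended to be 0 by a path of equations. Do the same for those intended to be 1.

A helper of $\Pi_k$ occurs once in $E$, and every variable occurs at most three times in $E$.

Suppose that $E$ holds and some bit is exposed. Then either all helpers have their intended values or all have the opposite values. The first equation excludes the latter unless every gate of $F$ is self-dual.

A *lock* is a context $L$ over $F$, constructible in polynomial time from $n,s$ and containing no variable of $\xi$, such that:

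1. under the intended values, $L$ computes the identity;
2. if $L$ is open and some bit is exposed, then $E$ holds.

In Section 4.1 we construct locks for which $L[\Pi_k]$ is read-four, and read-thrice if $F$ is monotone. It remains to check that $\Phi\mapsto L[\Pi_{k(\Phi)}]$ is a pwm-reduction.

Examples are mapped as in Lemma 3 and extended by the intended values. Now consider a membership query. If $L$ is closed or no bit is exposed, the answer does not depend on $k$ and we compute it directly. Otherwise $L$ computes a known bijection and $E$ holds. If the helpers have their intended values, then $\Pi_k=U(\xi,k)$. If they have the opposite values, self-duality gives $\Pi_k=\neg U(\neg\xi,k)$. In both cases one query to $\Phi$ suffices. ∎

### 4.1 Two Locks

**Lemma 4.** *If $F$ is non-basic and monotone, there is a lock for which $L[\Pi_k]$ is read-thrice.*

**Proof.** Consider an equation $u=v$ of $E$. Take a new tuple $w$. Let $\psi(x,y)$ be $A(x,y,w)$ if the intended value of $u$ is 1, and $O(x,y,w)$ otherwise. Take a new variable $c$ with the same intended value as $u$, and form
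$$\psi(\psi(\psi(c,\square),u),v).$$
Under the intended values this is the identity.

Suppose that it is open and $u\ne v$. By monotonicity, $\psi(\cdot,0)$ and $\psi(\cdot,1)$ are both the identity. Then $\psi(c,\square)$ is closed, a contradiction.

Nest these contexts over all equations. Each new tuple is read three times and each side of an equation once. ∎

For the rest of this section $F$ is not monotone. A *switch* $\sigma$ is a tuple of variables $(w_\sigma,b_\sigma)$, with $b_\sigma$ intended to be 0. Write
$$\sigma(t)=N(t,b_\sigma,w_\sigma),\qquad T_\sigma[y]=N(\square,y,w_\sigma).$$
The switch is *on* if $\sigma(0)=\sigma(1)$. Under the intended values $\sigma(t)=1$, and $T_\sigma[y]$ is open when $y=1$. Under every assignment the following hold.

**S1.** If $\sigma$ is off, then $\sigma(\sigma(t))=t$.

**S2.** If $\sigma$ is on and $T_\sigma[y]$ is open, then $y\ne b_\sigma$.

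**Lemma 5.** *Let $\sigma,\sigma'$ be switches and let $D$ be a list of equations true under the intended values. There is a context $\Gamma(\sigma,D,\sigma')$ of linear size such that:*

1. *it is open under the intended values;*
2. *if it is open and $\sigma$ is on, then $D$ holds and $\sigma'$ is on;*
3. *it contains each side of each equation once; apart from these occurrences, it reads the variables of $\sigma$ once, those of $\sigma'$ twice, and new variables at most four times.*

**Proof.** Define the *link* from a switch $\rho$ to a switch $\pi$ to be $T_\rho[\pi(\pi(b_\rho))]$. If it is open and $\rho$ is on, then $\pi$ is on, by S2 and S1. A link reads the variables of $\rho$ once and those of $\pi$ twice.

A switch $\pi$ can *test* an equation $u=v$. If the intended value of $u$ is 1, nest $T_\pi[u]$ and $T_\pi[v]$. If it is 0, let $e(t)=N(t,c,w)$, with $c,w$ new and $c$ intended to be 1, and nest
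$$e(\square),\qquad T_\pi[e(u)],\qquad T_\pi[e(v)].$$
If the test is open and $\pi$ is on, S2 gives $u=v$. In the second case this uses that $e$ is a bijection. A test reads the variables of $\pi$ at most twice and its new variables three times. Links and tests are open under the intended values.

Let $D$ have $t$ equations. Put $\rho_0=\sigma$ and $\rho_{t+1}=\sigma'$, and take new switches $\rho_i,\pi_i$ for $1\le i\le t$. Nest the links from $\rho_i$ to $\rho_{i+1}$ for $0\le i\le t$. For $1\le i\le t$, also nest the link from $\rho_i$ to $\pi_i$ and the test of the $i$th equation by $\pi_i$. A new $\rho_i$ is read $2+1+1$ times and $\pi_i$ at most $2+2$ times. ∎

**Lemma 6.** *If $F$ is non-basic and not monotone, there is a lock for which $L[\Pi_k]$ is read-four.*

**Proof.** For each bit $j$ take a new switch $\sigma_j$ and the two contexts
$$N(\square,\sigma_j(\sigma_j(p_j)),w_j),\qquad N(q_j,\square,w_j).\tag{1}$$
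They are open under the intended values.

Suppose that they are open and bit $j$ is exposed, so that $p_j\ne q_j$. If $\sigma_j$ were off, S1 would give
$$N(p_j,p_j,w_j)\ne N(q_j,p_j,w_j)\ne N(q_j,q_j,w_j).$$
The first and last values would then be equal, contradicting exposure. Hence $\sigma_j$ is on.

Take new switches $\sigma'_2,\dots,\sigma'_{r+1}$. For $j<r$, let $D_j$ equate the variables of $\sigma'_{j+1}$ with the corresponding variables of $\sigma_{j+1}$. Let $D_r=E$. Obtain $L$ by nesting all the contexts (1) and all the contexts $\Gamma(\sigma_j,D_j,\sigma'_{j+1})$. If the result computes negation under the intended values, add one context $N(\square,c,w)$ with $c,w$ new and $c$ intended to be 1.

Let $L$ be open and bit $j$ exposed. Then $\sigma_j$ is on. If $j<r$, Lemma 5 shows that $\sigma'_{j+1}$ is on and has the same values as $\sigma_{j+1}$, so $\sigma_{j+1}$ is on. By induction $\sigma_r$ is on, and therefore $E$ holds.

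The following table bounds the occurrences.

| Variables | In $\Pi_k$ | In (1) | In equations | Elsewhere in $\Gamma$ |
|---|---|---|---|---|
| $\xi$ | 3 | 0 | 0 | 0 |
| $p_j,q_j$ | 2 | 1 | 1 | 0 |
| $w_j$ | 1 | 2 | 1 | 0 |
| other helpers | 1 | 0 | 2 | 0 |
| $d_v$ | 0 | 0 | 3 | 0 |
| $\sigma_j$ | 0 | 2 | 1 | 1 |
| $\sigma'_j$ | 0 | 0 | 1 | 2 |

The variables internal to a context $\Gamma$ are covered by Lemma 5. ∎

## 5 A Non-Basic Gate with Learnable Read-Twice Formulas

**Theorem 2.** *There are a boolean function $\varphi$ with $\langle\varphi\rangle=\langle\mathrm{AND},\mathrm{XOR}\rangle$, a constant $W$, and a deterministic polynomial-time algorithm with the following property. Given the values of $\Phi\in\mathrm{FOR}_2(\{\varphi\})$ on the assignments with at most $W$ ones, the algorithm outputs an equivalent formula in $\mathrm{FOR}_2(\{\varphi\})$.*

We prove the theorem in Sections 5.1–5.3, after recording a consequence.

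**Corollary 1.** *There are finite bases $F,G$ with $\langle F\rangle=\langle G\rangle$ such that $\mathrm{FOR}_2(F)$ is polynomially learnable from membership queries and $\mathrm{FOR}(\mathcal B)\le_{pwm}\mathrm{FOR}_2(G)$.*

**Proof.** Take $F=\{\varphi\}$ and $G=\{\mathrm{AND},\mathrm{XOR},e\}$, where $e(z,u,v,w)=z\wedge[u=v=w]$. Both generate the functions that vanish at the all-zero point.

Write a given formula over AND, XOR and the constant 1, with at most $t=O(s)$ leaves. Regard the constant as a variable $x_0$. Replace the occurrences of each $x_i$ by distinct copies among $x_{i,1},\dots,x_{i,t}$. Surround the formula by all the contexts $e(\square,d_{i,l-1},x_{i,l},d_{i,l})$ and by $\square\wedge d_{0,0}$.

The result is read-twice. It equals the given formula when all copies agree and $x_0=1$, and it is 0 otherwise. ∎

### 5.1 The Gate

Let $d$ be a large constant and $m=2^{10d}+1$. Asymptotic notation in this section refers to $d\to\infty$ and is uniform over all formulas. The inputs $y_1,\dots,y_m$ of the gate are indexed by *positions* in $[m]$.

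An *instruction* has the form "mute $i$" or "mute $i$ if $y_j=b$", where $i\ne j$ and $b\in\{0,1\}$. To each instruction we attach $m^2$ *commands*. A command is a tuple in $[m]^d$, which we also regard as a set of positions. It is *active* at $y$ if $y_p=1$ for all its positions $p$. A position is *muted* if the instruction of some active command mutes it. Define
$$\varphi(y)=\bigoplus_{i\text{ not muted}}y_i .$$

We identify an assignment with its set of true variables. For a gate $g$ of a formula, $g_p$ is its $p$th child. For a node $u$, $\Lambda(u)$ is the set of leaves of its subformula. A leaf is *muted* if its path from the root enters a muted position. Thus **the value of a formula is the XOR of its unmuted leaves.**

A *template* $\tau$ consists of a set $P\subseteq[m]$ with $|P|\ge m/2$ and a variable $x_p$ for each $p\in P$, no variable being used more than twice. Put
$$\mathrm{Fit}_\tau(g)=\{p\in P: x_p\text{ occurs exactly once in }g_p\},\qquad \alpha_\tau(g)=|\mathrm{Fit}_\tau(g)|/|P|.$$
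The gate $g$ is *heavy* for $\tau$ if $\alpha_\tau(g)>3/4$.

An *experiment* is specified by one or two pairs, each consisting of a template $\tau_t$ and an instruction. For each pair it draws, independently and uniformly, a command $C_t\subseteq P_t$ with that instruction. Each entry $p$ of $C_t$ contributes the variable that $\tau_t$ assigns to $p$, called its *marker*. Let $M$ be the set of markers.

**Lemma 7.** *The commands can be chosen so that the following hold.*

*(a) Every command has at least $d/2$ positions, and any two share fewer than 10.*

*(b) Let $Q\subseteq P\subseteq[m]$ with $|P|\ge m/2$. Every instruction has commands contained in $P$, and the fraction of these contained in $Q$ is $(|Q|/|P|)^d+o(1)$.*

*(c) Fix a read-twice formula, an experiment and a set $X$ of at most three variables. With probability $1-o(1)$, we have $M\cap X=\emptyset$ and the following holds for every $A\subseteq X$ and every gate $g$. Under $M\cup A$, the commands active at $g$ are exactly those $C_t$ for which $g$ is heavy for $\tau_t$ and $C_t\subseteq\mathrm{Fit}_{\tau_t}(g)$.*

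**Proof.** Choose the at most $2m^4$ commands independently and uniformly from $[m]^d$. Property (a) fails with probability at most
$$2m^4\,2^d(d/m)^{d/2}+4m^8d^{10}(d/m)^{10}=o(1).$$
When (a) holds, $\varphi$ agrees with parity on inputs with fewer than $d/2$ ones.

We prove (c) for two templates; the proof for one is the same. Call position $p$ of a gate $g$ *touched* if $g_p$ contains a variable of $M\cup X$. There are three bad events.

- **B1.** A marker lies in $X$. Or, for some entry $p$, there are two leaves labelled by variables of $X$ or markers of other entries, and one of them lies in child $p$ of their lowest common ancestor.
- **B2.** The first two entries of some $C_t$ coincide, or $C_t\subseteq\mathrm{Fit}_{\tau_t}(g)$ for a gate $g$ that is not heavy for $\tau_t$.
- **B3.** At some gate, every position of a command other than $C_1,C_2$ is touched.

*The conclusion when no bad event occurs.* An untouched child has value 0, so only $C_1,C_2$ can be active. Suppose that all positions of $C_t$ are touched at $g$, and consider an entry $p$ of $C_t$. At least $d/2$ positions are touched and the marker of $p$ accounts for at most two. So some position other than $p$ is touched by $X$ or by the marker of another entry.

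As B1 fails, $g_p$ contains no variable of $M\cup X$ except the marker of $p$. It therefore has value 1 exactly when that marker occurs once in it. Hence $C_t$ is active at $g$ exactly when $C_t\subseteq\mathrm{Fit}_{\tau_t}(g)$. As B2 fails, such a gate is heavy.

*Independent entries.* We first bound the bad events when all entries of $C_t$ are independent and uniform in $P_t$.

Given the other entries, B1 forbids $O(d^2)$ values of a particular entry. So B1 has probability $O(d^3/m)$.

For B2, if the first two entries differ, then $g$ is the lowest common ancestor of a leaf of the first marker and a leaf of the second. There are at most four such gates. So B2 has probability $O(1/m+(3/4)^d)$.

For a fixed family $\mathcal G$ of commands satisfying (a), let B3($\mathcal G$) be the event that some $C\in\mathcal G$ is wholly touched at some gate $g$. Ten leaves in distinct positions of $C$ determine $g$, and by (a) they determine $C$. There are at most $(4d+6)^{10}$ ways to name ten leaves by entries or variables of $X$. Fix one way and condition on the entries involved. This fixes $g$ and $C$, and at most 26 positions of $g$ are touched so far.

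Let $w_p$ be the sum, over $t$, of the probability that one entry of $C_t$ touches position $p$ of $g$. Since the formula is read-twice, $\sum_p w_p\le4$. Thus at least $d/4-26$ positions of $C$ are so far untouched and have $w_p\le16/d$. Each stays untouched with probability at least $(1-16/d)^d$. The expected number of untouched positions of $C$ is therefore $\Omega(d)$.

Changing one entry changes this number by at most two. The bounded differences inequality [5] says that a function of independent variables, which the $i$th variable can change by at most $c_i$, deviates from its mean by $\delta$ or more with probability at most $2\exp(-2\delta^2/\sum c_i^2)$. Hence B3($\mathcal G$) has probability at most $(4d+6)^{10}e^{-\Omega(d)}=e^{-\Omega(d)}$.

*Passing to the chosen commands.* These events depend on the formula only through the tree induced by the $O(m)$ leaves of template variables and of $X$, with the positions at its branching gates. Including the templates, and up to renaming variables, there are $2^{O(m\log m)}$ such configurations.

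Let $\delta=8^{-d}$. Fix two instructions and a set of pairs of tuples. By bounded differences, the fraction of pairs of their commands lying in that set is within $\delta$ of its density, except with probability $\exp(-\Omega(\delta^2m^2))$. Pairs using the same command twice contribute at most $m^{-2}$. The same bound holds for single commands. Since $\delta^2m^2\ge 2^{4d}m$, we may take a union bound over all instructions, subsets of $[m]$ and configurations. The set $P_1^d\times P_2^d$ has density at least $4^{-d}$, so conditioning on it leaves an error $O(2^{-d})$. This proves (b) and bounds B1 and B2.

For B3, number the commands by binary strings of length $O(d)$. Consider the $O(d^2)$ families $\mathcal G$ obtained by fixing at most two bits. Every command other than $C_1,C_2$ lies in such a family that contains neither of them. For each family, condition on its members and apply the preceding upper bound to B3($\mathcal G$), counting only pairs of commands outside $\mathcal G$. Those commands are still independent. Summing over the families bounds the probability of B3 by $O(d^2)(e^{-\Omega(d)}+2^{-d})=o(1)$. ∎

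Fix such commands, with $d$ so large that all the errors $o(1)$ below are less than $10^{-5}$.

At the all-one input every position is muted, so $\varphi(x,\dots,x)=0$. Also $\varphi(x,y,0,\dots,0)=x\oplus y$. By (b), some command $C$ for "mute 1" avoids position 1. Put $x$ on $C$, $y$ at position 1 and zeros elsewhere. By (a), we obtain $cx\oplus y\oplus xy$ for a constant $c$. Hence $\langle\varphi\rangle$ contains XOR and AND. As $\varphi(0,\dots,0)=0$, it is the clone they generate. In particular, $\{\varphi\}$ is non-basic.

### 5.2 Finding the Leaves

Fix the target $\Phi\in\mathrm{FOR}_2(\{\varphi\})$. There are at most $(n+1)^m$ templates, and each experiment has a constant number of outcomes. The learner can thus compute exactly, by enumeration, the probability of any event concerning the answers in an experiment.

A template is *exact* for a gate $u$ if $u$ is heavy and every heavy gate $g$ has $\mathrm{Fit}(g)=P$.

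**Lemma 8.** *Every template has at most two heavy gates. Every gate has an exact template.*

**Proof.** Three heavy gates would have more than $|P|/4$ positions common to their Fit sets. At such a position $p$, two of the gates have the same leaf of $x_p$ in their $p$th children, so one gate lies in child $p$ of the other. Each pair of gates can do this for only one $p$. This allows at most three common positions, a contradiction.

As $m$ is odd, every subformula has an odd number of leaves. So each $u_p$ contains some variable $x_p$ exactly once. Take these variables with $P=[m]$. If a second gate $g$ is heavy, restrict $P$ to $\mathrm{Fit}(g)$. ∎

**Lemma 9.** *In polynomial time the learner can name the leaves of $\Phi$, together with their variables, and compute a list of* accepted *templates that includes all exact ones. For an accepted $\tau$, every gate has $\alpha_\tau(g)^d\le0.01$ or $\alpha_\tau(g)^d\ge0.99$. Let $K(\tau)$ be the set of at most two gates of the second kind. The learner also obtains the sets*
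$$N_i(\tau)=\bigcup_{g\in K(\tau)}\Lambda(g_i)\qquad(i\in[m]).$$

**Proof.** Put $\varepsilon=0.001$. Write $(\tau,i)$ for the template $\tau$ with instruction "mute $i$". Its command $C$ *cuts* a leaf if that leaf lies in $g_i$ for a heavy gate $g$ with $C\subseteq\mathrm{Fit}_\tau(g)$. For a variable $z$, put
$$\Delta_z=\Phi(M)\oplus\Phi(M\cup\{z\}).$$
By Lemma 7, except with probability $o(1)$, this is the parity of the number of leaves of $z$ that no command of the experiment cuts.

The variable $z$ has exactly one leaf if and only if $\Phi(\{z\})=1$. For any other variable, call $(\tau,i)$ an *isolator* if $\Pr[\Delta_z=1]\ge1-\varepsilon$ both in the experiment $(\tau,i)$ and in the experiment using $(\tau,i)$ twice. A variable with no leaves has no isolator.

A variable with two leaves has an isolator. Indeed, let its leaves lie in children $i\ne i'$ of their lowest common ancestor $q$, and let $\tau$ be exact for $q$. If both $(\tau,i)$ and $(\tau,i')$ cut both leaves, the other heavy gate would have the leaves in two different children. It would then equal $q$. So one of these pairs always cuts one fixed leaf and never the other.

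Conversely, take any isolator. Let $a,b$ be the probabilities that it cuts only the first leaf and only the second. The two conditions give $a+b\ge1-\varepsilon-o(1)$ and $2ab\le\varepsilon+o(1)$. Hence $\max(a,b)\ge1-3\varepsilon$. Fix one isolator for $z$, call the leaf it usually cuts $\lambda'$, and call the other $\lambda$.

For any $(\tau,i)$, draw its command $C$ and a command $C_0$ of the isolator. Except with probability $4\varepsilon$:

- $\Delta_z(C_0,C)=1$ exactly when $C$ does not cut $\lambda$;
- $\Delta_z(C)\oplus\Delta_z(C_0,C)=1$ exactly when $C$ does not cut $\lambda'$.

A variable with one leaf needs no isolator. So for every leaf we can estimate, within $4\varepsilon$, the probability that $(\tau,i)$ cuts it.

Accept $\tau$ if all its estimates are within $5\varepsilon$ of 0 or 1. Exact templates are accepted. Let $g$ be heavy for an accepted $\tau$. Choose $i$ so that $g_i$ is disjoint from the $i$th child of the other heavy gate, if there is one; at most one $i$ fails. By Lemma 7(b), a leaf of $g_i$ is cut with probability $\alpha_\tau(g)^d+o(1)$. Thus $\alpha_\tau(g)^d$ is within $10\varepsilon$ of 0 or 1. For gates that are not heavy it is at most $(3/4)^d$. Finally, $N_i(\tau)$ is the set of leaves whose estimate exceeds $1/2$. ∎

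### 5.3 Finding the Tree

A gate $a$ is *guarded* by a gate $a'$ if $a$ lies in a child $a'_i$ and the formulas $a_p,a'_p$ are identical for all $p\ne i$. We call $a_i$ the *main child* of $a$ and the other children its *sides*.

The Fit sets of $a$ and $a'$ differ in at most one position. Therefore, for every accepted $\tau$,
$$a\in K(\tau)\iff a'\in K(\tau).\tag{2}$$
Applying this to an exact template shows that a gate has at most one guard, and that a guard is never itself guarded.

A *run* is a maximal chain of guarded gates, each the main child of the preceding one.

**Lemma 10.** *Reordering the gates within runs, each keeping its sides, does not change the function computed by $\Phi$.*

**Proof.** Consider one run and an assignment. Each gate of the run applies to its main child the same unary function that its guard applies to the child containing the run. If one of these functions is constant, that guard discards the value of the run. Otherwise they all have the form $t\mapsto t\oplus c$, and they commute.

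Reorder the runs in decreasing order of the size of their subformulas. When a run is treated, the sides of its gates and of their guards are still unchanged, so the argument applies. ∎

**Lemma 11.** *Let $K(\tau)=\{a,a'\}$, where $a$ lies in $a'_i$. Suppose that the learner knows $i$ and the sets $\Lambda(a_p),\Lambda(a'_p)$ for $p\ne i$. Then it can decide whether $a$ is guarded. If it is not, the learner can find $j\ne i$ and determine, for every variable occurring in neither $a_j$ nor $a'_j$, the parity of its number of occurrences in $a_i$.*

**Proof.** For each $j\ne i$ we first decide whether $a_j,a'_j$ are identical. If they are not, we find a small assignment $A$ on which their values differ.

*Case 1: some variable $s$ occurs exactly once in $a_j$ and $a'_j$ together.* Take $A=\{s\}$.

*Case 2: there is no such variable.* The variables of $a_j,a'_j$ then occur nowhere else. For a set $A$ of these variables, $\Phi(A)=a_j(A)\oplus a'_j(A)$. We claim that if the two formulas are not identical, some such $A$ of size at most $d+1$ has $\Phi(A)=1$. It can then be found by exhaustive search.

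If a variable $z$ occurs twice in one of them, use the isolator constructed in Lemma 9. Its markers lie in that subformula, and one of $M$, $M\cup\{z\}$ will do.

Otherwise both are read-once on the same variables. Descending from their roots, we reach gates $g,g'$ with the same variables, distributed differently among their children. Take an exact template for $g$. Its variables occur only in $a_j$ and $a'_j$, so a second heavy gate $g''$, if there is one, lies in one of these subformulas.

Suppose that $g''$ lies in $a'_j$. If every variable of $g_p$ occurred in $g''_p$, for every $p$, then $g''=g'$ and the distributions would agree. So in all cases there are $p$ and a variable $z$ of $g_p$ such that "mute $p$" cuts the leaf of $z$ in $a_j$ but not its leaf in $a'_j$. Again $\Delta_z=1$ for some outcome, which proves the claim.

By (2), the only possible guard of $a$ is $a'$. Thus we can decide whether $a$ is guarded.

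Suppose that it is not, and fix $j$ and $A$ as above. Let $z$ occur in neither $a_j$ nor $a'_j$. For $b=0,1$, run the experiment for $\tau$ with instruction "mute $i$ if $y_j=b$", and record the majority value of
$$\Phi(M\cup A)\oplus\Phi(M\cup A\cup\{z\}).$$
With probability at least $0.9$, the command lies in $\mathrm{Fit}(a)\cap\mathrm{Fit}(a')\setminus\{i,j\}$, is active at precisely $a$ and $a'$, and is the only active command outside $a_j,a'_j$. In Case 1 this follows from Lemma 7 with $X=\{s,z\}$. In Case 2, apply Lemma 7 to the formula in which $a_j,a'_j$ are replaced by two new variables, putting these and $z$ in $X$.

In this event the two leaves of the marker of $p$ lie in $a_p$ and $a'_p$. So $a_j,a'_j$ keep the distinct values given by $A$. One choice of $b$ therefore mutes position $i$ of $a$ alone, and the other mutes position $i$ of $a'$ alone. The XOR of the two recorded values is the number of occurrences of $z$ in $a_i$ plus the number in $a'_i$, modulo 2. The second number is known, since $\Lambda(a'_i)=N_i(\tau)$. ∎

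**Proof of Theorem 2**

We reconstruct $\Phi$ recursively, up to the order within runs. Suppose that we know $\Lambda=\Lambda(u)$ for a node $u$, initially the root. If $|\Lambda|=1$, we output its variable. Otherwise $u$ is a gate.

*First case: some accepted $\tau$ has $\Lambda\subseteq\bigcup_iN_i(\tau)$, while no $N_i(\tau)$ contains $\Lambda$.*

Then $K(\tau)$ contains no proper ancestor of $u$. It contains $u$, because two proper descendants cannot cover $\Lambda$. By (2), $u$ is unguarded.

If $K(\tau)$ has no other gate below $u$, the sets $N_i\cap\Lambda$ are disjoint and equal the sets $\Lambda(u_i)$. If it has one in $u_j$, then $N_j\cap\Lambda=\Lambda(u_j)$ is the only one of these sets that meets all the others. Removing it from the others gives the remaining $\Lambda(u_i)$. We recurse on the children.

*Second case: there is no such template.*

Call an accepted $\tau$ a *candidate* if $\Lambda\subseteq N_i(\tau)$ for some $i$ and every $N_p(\tau)$ meets $\Lambda$. Then $K(\tau)=\{a,a'\}$, where $u$ lies in $a'_i$ and $a$ lies in the subformula at $u$. For $p\ne i$,
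$$\Lambda(a_p)=N_p(\tau)\cap\Lambda,\qquad \Lambda(a'_p)=N_p(\tau)\setminus\Lambda .$$
Call $a$ the *lower gate* of the candidate, and the children $a_p$ with $p\ne i$ its sides. An exact template for $u$ is a candidate with lower gate $u$, since it would otherwise fall under the first case.

Apply Lemma 11 to every candidate. If its lower gate $a$ is unguarded, let $j$ be the position found. Let $N^*(\tau)$ consist of the leaves of $a_i$ whose variable has exactly one leaf in $\Lambda$ and none in $a_j$ or $a'_j$. Lemma 11 computes this set.

Call a candidate *buried* if three of its sides meet a single set of one of these two kinds:

- a set $N_p(\tau')$, with $\tau'$ accepted, that does not contain $\Lambda$;
- a set $N^*(\tau')$.

**Claim.** A candidate with lower gate $b$ is not buried if and only if every proper ancestor of $b$ in the subformula at $u$ is guarded and has $b$ in its main child.

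Assume the condition on the ancestors. If a set $N^*(\tau')$ met three sides, the lower gate of $\tau'$ would be an unguarded proper ancestor of $b$, which is excluded.

Suppose that $N_p(\tau')$ meets three sides. Then some $g\in K(\tau')$ has a child $g_p$ meeting two sides, so $b$ lies in $g_p$. Either $g$ is a proper ancestor of $u$, or it is guarded with main child $g_p$. In the latter case its guard belongs to $K(\tau')$ by (2), and is a proper ancestor of $u$ because it is unguarded. Either way $\Lambda\subseteq N_p(\tau')$. So the candidate is not buried.

Conversely, let the candidate be unburied, with gates $b,b'$. Let $w$ be a gate of the subformula at $u$ such that $b$ lies in $w_p$, and let $\tau'$ be exact for $w$. The set $N_p(\tau')$ contains all sides of $b$, so it contains $\Lambda$. Hence $\tau'$ is a candidate with lower gate $w$ and an upper gate $w'$ such that $u$ lies in $w'_p$.

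Suppose that $w$ is unguarded, and let $j$ be the position used for $N^*(\tau')$. For the template of $b$, consider any side position $q\ne j$ in $\mathrm{Fit}(b)\cap\mathrm{Fit}(b')$. There are more than three such positions. The variable $x_q$ has one leaf in $b_q$, hence in $w_p$, and its other leaf in $b'_q$. The subformulas $b'_q$ and $w'_j$ hang off the path from the root to $u$ at different positions, so they are disjoint from each other and from $\Lambda$. The first leaf therefore belongs to $N^*(\tau')$. This buries the candidate, a contradiction. So $w$ is guarded, and by (2) its guard is $w'$ and its main child is $w_p$. The claim follows.

If $u$ is unguarded, the claim shows that every unburied candidate has lower gate $u$. Any one of them gives $m-1$ of the sets $\Lambda(u_p)$, and the last is the remainder of $\Lambda$. We recurse on the children.

If $u$ is guarded, the guarded lower gates of unburied candidates are exactly the gates of the run starting at $u$. Each of these does appear, by means of its exact template. We remove duplicates by comparing sides, arrange the gates in any order, and recurse on their sides and on the remaining leaves.

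The learner distinguishes these two situations by whether some unburied candidate has a guarded lower gate.

There are $O(n)$ recursive calls, each taking polynomial time. All queries have at most $W=2d+2$ ones, so they can be asked in advance. The output differs from $\Phi$ only in the order within runs. It is therefore read-twice and, by Lemma 10, equivalent to $\Phi$. ∎

## References

[1] D. Angluin and M. Kharitonov. When won't membership queries help? *Journal of Computer and System Sciences*, 50:336–355, 1995.

[2] N. H. Bshouty, T. R. Hancock and L. Hellerstein. Learning boolean read-once formulas over generalized bases. *Journal of Computer and System Sciences*, 50:521–542, 1995.

[3] V. Dalmau. Boolean formulas are hard to learn for most gate bases. In *Algorithmic Learning Theory, ALT'99*, volume 1720 of *Lecture Notes in Artificial Intelligence*, pages 301–312, 1999.

[4] Z. Jafargholi and D. Wichs. Tamper detection and continuous non-malleable codes. In *Theory of Cryptography Conference*, 2015.

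[5] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

[6] K. Pillaipakkamnatt and V. Raghavan. Read-twice DNF formulas are properly learnable. *Information and Computation*, 122:236–267, 1995.

[7] P. M. Spira. On time-hardware complexity tradeoffs for boolean functions. In *4th Hawaii International Conference on System Sciences*, pages 525–527, 1971.

[8] B. ten Cate. Fitting and learning basis-restricted propositional formulas. arXiv:2609.08961, 2026.
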